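# A Shortcut Leads Stochastic Gradient Descent to Exact Breadth-First Search on Percolation Mazes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ringel and de Bem showed that a very deep weight-tied convolutional network can decide reachability in critical percolation mazes by breadth-first search. They also saw training stall in states that neglect the starting point. We prove that training can leave such a state and find the exact algorithm. We treat the one-channel network with an isotropic nearest-neighbor kernel, which has three parameters. It starts from a strongly negative bias and is trained on final labels by backpropagation through all layers, with gradient clipping, random depth and a little bias noise.

When the fraction $\varepsilon$ of solvable samples is small, training on large mazes has a sharp transition at time $T_*=\rho_-\log(1/\varepsilon)/(\Delta\varepsilon^2)$. Before it, the network misses almost every solvable sample. After it, and up to a polynomially longer horizon, the network is correct on every maze of every size. Here $\rho_-$ is the chance that an unsolvable sample has an open goal, and $\Delta$ measures a shortcut: solvable goals have more open neighbors. If the shortcut is removed, the network ignores the start throughout the same horizon. For fixed small $\varepsilon$, the number of training steps does not depend on the size of the mazes or the depth of the network.

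## 1 Introduction

Recurrent convolutional networks trained on small mazes can solve much larger ones when run for more layers (Schwarzschild et al., 2021; Bansal et al., 2022). Why gradient descent should find such an algorithm is poorly understood. The label depends on a starting point many layers away, and that dependence is exponentially weak in a contracting network. Local statistics that correlate with the label are much easier to learn. Such shortcuts are usually regarded as the obstacle (Geirhos et al., 2020; LaBonte & Muthukumar, 2026).

Ringel & de Bem (2018) proposed Maze-testing as a tractable instance of this problem. They constructed weights that perform breadth-first search (BFS) and studied the cost function near them. In their experiments the network often settled in *neglect minima*, where it counts the white cells near the goal and ignores the start. They tried a debiased dataset in which this count is useless, and training did worse. They gave no guarantee that training reaches BFS.

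Later theory relies on supervision or data that expose the algorithm.

- Nerem et al. (2025) and Wittig et al. (2026) prove that near-minimizers of regularized losses on chosen small instances generalize to all sizes.
- Fetrat Qharabagh et al. (2026) learn BFS exactly in the infinite-width regime, by training on local instructions.
- Ye et al. (2025) show that population gradients in a simplified transformer favor either a connectivity algorithm or a degree heuristic, depending on the data.
- Ran-Milo et al. (2026) prove that outcome-based training learns graph traversal when the data contain enough short instances, and fails in their model when those instances disappear.

See also Ma & Sojoudi (2026) on learning graph search and Papazov et al. (2026) on exact learning in other models.

We prove a guarantee that uses final labels alone, at arbitrarily large depth, and needs no short instances. The mechanism is the shortcut itself. Informally, rare solvable samples hold the bias of black cells near $\log\varepsilon$. The activations are then so small that counting neighbors effectively requires a recurrent weight of order $1/\varepsilon$. BFS already works when this weight is slightly above $\log(1/\varepsilon)$. The network therefore meets the algorithm on its way to the best heuristic.

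That easy correlations can help with a hard target is known from staircase functions (Abbe et al., 2022). Chou & Hoang (2026) report a different beneficial effect of shortcuts, through saturation. Here the shortcut and the algorithm use the same weight, and the main difficulty is to control the gradient through the bifurcations that separate them.

Sec. 2 describes the data and Sec. 3 the network and its training. Sec. 4 identifies a region of exact weights. Sec. 5 states the main results, and Sec. 6 proves them. The Appendix contains the percolation estimates.

## 2 Maze-testing

A *sample* consists of:

- a finite graph $G=(V,E)$ of maximum degree at most $d$, where $d\ge2$;
- a coloring $I:V\to\{0,1\}$, with $1$ meaning black (open);
- a nonempty start set $S$ of black vertices, each having a neighbor in $S$;
- a goal $g\in V$.

Let $\mathcal C$ be the set of vertices joined to $S$ by a black path. The label is $y=1$ (*Solvable*) if $g\in\mathcal C$, and $y=0$ (*Unsolvable*) otherwise. Write $N$ for the number of black neighbors of the goal. A *dead end* is a black vertex with exactly one black neighbor.

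Training samples have law $\varepsilon P_++(1-\varepsilon)P_-$, where $P_+$ is supported on solvable samples and $P_-$ on unsolvable ones. Put
$$\rho_-=P_-(I(g)=1),\qquad N_+=E_+N,\qquad N_-=E_-[N\mid I(g)=1],\qquad \Delta=N_+-N_-.$$
The number $\Delta$ is the strength of the shortcut.

Fix $c_0\in(0,1]$, a tolerance $s\in(0,1/2)$ and an integer $R\ge1$. Set $\delta=sc_0^2/(500d^2)$. We use the following assumptions.

- **(A1)** $\rho_-\ge c_0$.
- **(A2)** Under $P_+$, given $(G,I,S)$, the goal is uniform on $\mathcal C$.
- **(A3)** Under $P_+$, with probability at least $1-\delta$, a black path of length at most $R$ joins the goal to a dead end.
- **(A4)** Almost surely no vertex outside $S$ has two neighbors in $S$. The goal is within graph distance $5$ of $S$ with probability at most $\varepsilon^{9/4}$.

A *percolation maze* is the $L\times L$ torus with the goal at its center and a uniformly placed black $2\times2$ block as $S$. Every other cell is black independently with probability $\rho$. Let $\pi$ be the probability that the maze is solvable, and let $P_\pm$ be its two conditional laws. The *natural* dataset has $\varepsilon=\pi$. The site percolation threshold of $\mathbb Z^2$ is denoted by $\rho_c$.

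**Proposition 1.** *Fix $\rho\in[\rho_c,1)$ and $s$. There are $c_0$ and $R$ such that, for all large $L$, percolation mazes satisfy (A1)–(A3) and $\Delta\ge c_0$. For each fixed $\varepsilon$, (A4) holds when $L$ is large enough. At $\rho=\rho_c$ we have $cL^{-2/3}\le\pi\le CL^{-c}$ for some constants $c,C>0$, and the natural dataset satisfies (A4) for large $L$.*

The proof is in the Appendix.

## 3 The architecture and its training

The weights are $\theta=(w,K,b)$. Starting from the hot-spot image $H_0=\mathbf 1_S$, layer $i\ge1$ computes
$$h_i(x)=\sum_{x'\sim x}H_{i-1}(x'),\qquad z_i(x)=w\,h_i(x)+K\,I(x)+b,\qquad H_i(x)=\sigma(z_i(x)),$$
where $\sigma(z)=1/(1+e^{-z})$. The output at depth $n$ is $p=H_n(g)$, and the answer is Solvable if $p>1/2$. The cost is the cross-entropy of $p$ and $y$.

This is the layer of Ringel & de Bem, with the kernel restricted to a common weight on the nearest neighbors. We read the answer at the goal instead of using their dense readout.

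Each training step draws three things independently: a fresh sample, a depth $n$ uniform on $\{n_0+1,\dots,2n_0\}$, and a noise $\xi$ uniform on $[0,\varepsilon]$. It runs the network at $(w,K,b+\xi)$ and updates
$$\theta\leftarrow\theta+\eta\,\gamma\,(y-p)\,(D_w,D_K,D_b).$$
Here $(D_w,D_K,D_b)=\nabla_\theta z_n(g)$. The clipping factor $\gamma\le1$ is the largest one for which the update has norm at most $8d\eta$ (Pascanu et al., 2013).

**Backpropagation.** The sensitivities $\mu_i(x)=\partial z_n(g)/\partial z_i(x)$, $1\le i\le n$, satisfy $\mu_n=\mathbf 1_{\{g\}}$ and
$$\mu_i(x)=w\,\sigma'(z_i(x))\sum_{x'\sim x}\mu_{i+1}(x').\tag{1}$$
Summing over all neurons $(x,i)$ gives $D_b=\sum\mu$, $D_K=\sum\mu I$ and $D_w=\sum\mu h$.

If $w\ge0$, all sensitivities are nonnegative. Then $I(g)\le D_K\le D_b$, $D_b\ge1$ and $0\le D_w\le dD_b$. Consequently
$$\gamma<1\ \Longrightarrow\ \gamma|y-p|D_b\ge4,\qquad\qquad I(g)=1\ \Longrightarrow\ \gamma|y-p|(D_b+D_K)\ge2|y-p|.\tag{2}$$

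**Notation.** Put
$$\lambda=\log(1/\varepsilon),\qquad a=K+b,\qquad u=e^a,\qquad m=a+w.$$
Thus $a$ is the bias of a black cell. The *drift* of a function of $\theta$ is its expected one-step increment divided by $\eta$. The drifts of $w$ and $a$ are $f_w$ and $f_a$.

Fix also a failure probability $\beta\in(0,1)$. From here to the end of Sec. 6, constants depend only on $d,c_0,s,R,\beta$, and $\varepsilon$ is small enough in terms of these. All error terms are uniform in the graph and the depth.

We will show that training stays in the region
$$\mathcal R=\bigl\{u\le50d\varepsilon/c_0,\quad b\le-(5d+21)\lambda,\quad-\varepsilon^{-1/3}\le w\le5\lambda\bigr\}.$$
In $\mathcal R$, every white neuron has activation at most $\varepsilon^{20}$, for every value of the noise.

## 4 The breadth-first search region

We call weights *exact* if they answer correctly on every sample of maximum degree at most $d$, of any size, at every depth $n\ge|V|$.

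**Lemma 2.** *If $\theta\in\mathcal R$ and $m\ge s\lambda/10$, then $\theta$ is exact. If also $n_0\ge|V|$ for the training samples, then $f_w\le C\varepsilon e^{-m}$.*

*Proof.* Let $\operatorname{dist}(x)$ be the length of a shortest black path from $S$ to $x$, possibly infinite. We claim that for every $\xi\in[0,\varepsilon]$,
$$H_i(x)\ge1-\varepsilon^{s/12}\ \text{ if }\operatorname{dist}(x)\le i,\qquad H_i(x)\le\varepsilon^{1/2}\ \text{ otherwise}.$$
This holds at $i=0$. For $i\ge1$ there are three cases.

- **Case A.** The vertex is white. Then $H_i(x)\le\varepsilon^{20}$.
- **Case B.** The vertex is black and $\operatorname{dist}(x)>i$. All its inputs are at most $\varepsilon^{1/2}$, so $z_i(x)\le a+1$ and $H_i(x)\le C\varepsilon$.
- **Case C.** $\operatorname{dist}(x)\le i$. Some neighbor has distance at most $i-1$, also when $x\in S$. Hence $z_i(x)\ge m-w\varepsilon^{s/12}\ge m-1$, and $1-H_i(x)\le e\,\varepsilon^{s/10}$.

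This proves the claim and exactness.

Every neuron now has $\sigma'\le\varepsilon^{s/12}$, so (1) gives $D_b\le2$. A solvable sample has $1-p\le e^{1-m}$, and an unsolvable one cannot increase $w$. The bound on $f_w$ follows. ∎

## 5 Training results

We call weights *blind* if, on every sample and at every depth $n\ge10$, two things hold. The answer is Unsolvable, and replacing $H_0$ by any array with entries in $[0,1]$ changes $z_n(g)$ by at most $\varepsilon^{n/4}$.

Training starts from any weights with
$$|w|\le1,\qquad|K|\le1,\qquad b=-B,\qquad40d\lambda\le B\le\varepsilon^{-1/2}.\tag{3}$$
This resembles the total neglect state reported by Ringel & de Bem. The depth parameter, horizon $\tau$ and step size satisfy
$$n_0\ge\max(|V|,R/\delta),\qquad\varepsilon^{-2}\le\tau\le\varepsilon^{-9/4},\qquad0<\eta\le\frac{c_1}{\varepsilon\tau}.\tag{4}$$
The *training time* at step $t$ is $\eta t$.

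**Theorem 3 (the shortcut leads to the algorithm).** *There are $\varepsilon_0,c_1>0$, depending only on $d,c_0,s,R,\beta$, with the following property. Assume $\varepsilon\le\varepsilon_0$, (3), (4), (A1)–(A3) and $\Delta\ge c_0$. Put*
$$T_*=\frac{\rho_-\log(1/\varepsilon)}{\Delta\,\varepsilon^2}.$$
*With probability at least $1-\beta$, the following hold at all steps with $\eta t\le\tau$.*

*(a) If $\eta t\le T_*/(5d)$, the weights are blind.*

*(b) If (A4) holds and $\eta t\le(1-s)T_*$, the network answers Unsolvable on almost every sample from the training law whose goal is outside $S$.*

*(c) If $\eta t\ge(1+s)T_*$, the weights are exact.*

**Theorem 4 (no shortcut, no algorithm within the horizon).** *With the same constants, assume $\varepsilon\le\varepsilon_0$, (3), (4), (A1) and $\Delta\le0$. With probability at least $1-\beta$, the weights are blind at all steps with $\eta t\le\tau$.*

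Suppose the data are debiased so that the label is independent of $(G,I,g)$. Then the goal is always black and $\Delta=0$, so Theorem 4 applies whenever solvable samples are rare.

Taking $\tau=2T_*$ and the largest permitted $\eta$ gives $O(\lambda^2\varepsilon^{-3})$ steps. Together with Proposition 1 this yields the following.

**Corollary 5.** *Train on percolation mazes as above, with $n_0\ge L^2$. Fix $s$ and $\beta$.*

*(i) Fix $\rho\in[\rho_c,1)$ and a sufficiently small $\varepsilon$. For all large $L$, conclusions (a)–(c) hold. The number of steps needed to reach exact weights is bounded independently of $L$ and $n_0$.*

*(ii) On the natural dataset at $\rho=\rho_c$, conclusions (a)–(c) hold for all large $L$. Exact weights are reached in $O(\pi^{-3}\log^2L)=O(L^2\log^2L)$ steps.*

## 6 The cost function landscape along the training path

The analysis rests on the function
$$\Phi=w-\frac{N_-}{2}\,e^a+\frac{\Delta\varepsilon}{2\rho_-}\,a .$$
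It will stay close to $w$. We show that it moves at speed $v=\Delta\varepsilon^2/\rho_-$ while the network neglects the start, and essentially no slower once signals begin to spread. Note that $vT_*=\lambda$.

In $\mathcal R$, the update will be seen to have second moment $O(\eta^2\varepsilon)$. Since $\eta=O(\varepsilon)$, Taylor's formula then gives
$$\operatorname{drift}\Phi=f_w-\frac{N_-u}{2}f_a+\frac{\Delta\varepsilon}{2\rho_-}f_a+O(\varepsilon^3).\tag{5}$$

### 6.1 The neglect region

**Lemma 6.** *If $\theta\in\mathcal R$ and $w\le\lambda/(4d)$, then $\theta$ is blind, the update has second moment $O(\eta^2\varepsilon)$, and*
$$f_w=\varepsilon N_+u-\rho_-N_-u^2+O(\varepsilon^{7/3}),\qquad f_a=2\varepsilon-2\rho_-u+O(\varepsilon^{4/3}).\tag{6}$$
*Hence $\operatorname{drift}\Phi=v+O(\varepsilon^{7/3})$.*

*Proof.* For any $H_0$ with entries in $[0,1]$, all activations in layers $i\ge1$ are $O(\varepsilon^{3/4})$. Thus $d|w|\sigma'\le\varepsilon^{1/3}$ at every neuron, and (1) gives
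$$\sum_x|\mu_i(x)|\le\varepsilon^{(n-i)/3}.$$
The gradient of $z_n(g)$ in $H_0$ therefore has $\ell^1$ norm at most $d|w|\varepsilon^{(n-1)/3}\le\varepsilon^{n/4}$. This proves blindness.

For $i\ge2$ we have $|wh_i|=O(\varepsilon^{5/12})$. So $H_i=Iu+O(\varepsilon^{4/3})$ for $i\ge2$, and $h_i=O(\varepsilon)$ for $i\ge3$. It follows that
$$p=I(g)u+O(\varepsilon^{4/3}),\qquad D_w=Nu+O(\varepsilon^{4/3}),$$
$$D_b=1+O(\varepsilon^{1/3}),\qquad D_K=I(g)+O(\varepsilon^{1/3}).$$
No clipping occurs. Averaging over the two classes gives the second moment bound and (6). Substituting (6) into (5) cancels every leading term that contains $u$. ∎

### 6.2 Leaks through white cells

For larger $w$, derivatives inside $\mathcal C$ can be very large, and they can leak through a white cell into the gradient of an unsolvable sample. The bias noise controls this.

Fix a sample and let $w\ge0$. Put $U_i(x)=E_\xi\,\partial_bH_i(x)$ and $W_i(x)=E_\xi\,\partial_wH_i(x)$. Activations lie in $[0,1]$ and are nondecreasing in $b$. Integrating over $\xi$ gives
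$$0\le U_i\le1/\varepsilon,\qquad0\le W_i\le d/\varepsilon.\tag{7}$$
If $\sigma'(z_i(x))\le\bar\sigma$ and $h_i(x)\le\bar h$ for all $\xi$, the chain rule gives
$$U_i(x)\le\bar\sigma\Bigl(1+w\sum_{x'\sim x}U_{i-1}(x')\Bigr),\qquad W_i(x)\le\bar\sigma\Bigl(\bar h+w\sum_{x'\sim x}W_{i-1}(x')\Bigr).\tag{8}$$

**Lemma 7.** *Let $\theta\in\mathcal R$ and $w\ge0$. The contribution of unsolvable samples to $f_a$ is*
$$-2\rho_-u(1+o(1))+O(\varepsilon^{18}).$$
*Their contribution to $f_w$ lies between $-\rho_-N_-u^2-O(\lambda\varepsilon^2u+\varepsilon^{18})$ and $0$. The update has second moment $O(\eta^2\varepsilon)$.*

*Proof.* At white vertices, (7) and (8) give $U_i,W_i\le\varepsilon^{18}$.

A black vertex outside $\mathcal C$ has no neighbor in $\mathcal C$. Induction on $i\ge1$ shows that its activation is $u(1+O(\lambda\varepsilon))$. Induction in (8) then gives $U_i=O(\varepsilon)$ and $W_i=O(\varepsilon^2)$ at such a vertex.

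An unsolvable sample with a black goal therefore has
$$p=u(1+O(\lambda\varepsilon)),\qquad E_\xi D_b=1+O(\lambda\varepsilon),\qquad E_\xi D_w\le Nu+O(\lambda\varepsilon^2).$$
With a white goal, $p\le\varepsilon^{20}$ and $E_\xi D_b=O(\lambda/\varepsilon)$.

Clipping can only reduce magnitudes, and (2) supplies the matching lower bound on the magnitude for $a$. This gives both contributions. Finally, the update has norm $O(\eta)$ always and expected norm $O(\eta\varepsilon)$, which bounds its second moment. ∎

**Lemma 8.** *Assume (A4). Let $\theta\in\mathcal R$ and $0\le w\le(1-s/2)\lambda$. Then all activations outside $S$ are at most $\varepsilon^{s/4}$, and $\operatorname{drift}\Phi=v+o(\varepsilon^2)$.*

*Proof.* A vertex outside $S$ has at most one neighbor in $S$. By induction its logit is at most
$$-\lambda+C+w(1+d\varepsilon^{s/4})\le-s\lambda/2+C'.$$
This proves the first claim. At graph distance at least $2$ from $S$, it follows that $H_i=Iu+o(\varepsilon)$ for $i\ge1$. At distance at least $3$, we get $h_i=O(\varepsilon)$.

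Apply (8) repeatedly, starting from (7). At distances at least $2,3,4,5$ we obtain, in that order,
$$U=O(\lambda),\ O(\lambda^2\varepsilon),\ O(\varepsilon),\ O(\varepsilon),\qquad W=O(\lambda),\ O(\lambda^2\varepsilon),\ O(\lambda^3\varepsilon^2),\ O(\varepsilon^2).$$
For a goal at distance at least $6$, this gives
$$E_\xi(D_b-1)=O(\lambda\varepsilon),\qquad E_\xi(D_w-h_n(g))=O(\lambda\varepsilon^2),\qquad h_n(g)=Nu+o(\varepsilon).$$
Clipping requires $D_b\ge4$, so by Markov's inequality it has probability $O(\lambda\varepsilon)$ over $\xi$.

Closer goals contribute $O(\varepsilon^{9/4})$ to each drift, by (A4). Thus (6) holds with errors $o(\varepsilon^2)$ and $o(\varepsilon)$, and (5) completes the proof. ∎

### 6.3 Crossing the transition

Near $w=\lambda$, signals can spread through some parts of a maze and stall in others. Solvable samples that are already answered confidently then stop supporting the shortcut. We show that their loss is offset by other samples with much larger gradients. The counting step is an instance of mass transport (Benjamini et al., 1999).

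**Lemma 9.** *Assume (A1)–(A3) and $\Delta\ge c_0$. If $\theta\in\mathcal R$ and $0\le w\le3\lambda/2+2$, then $\operatorname{drift}\Phi\ge(1-s/4)v$.*

*Proof.* Call a neuron *hot* if $h_i(x)\ge1/(5\lambda)$, and *cold* otherwise. Call it *saturated* if $z_i(x)>0.6\lambda$.

**One solvable sample.** Let $\chi$ indicate that the output neuron is cold. Let $M$ be the sum of $\mu$ over the hot neurons.

A cold neuron has $\sigma'=O(\varepsilon)$. By (1), the cold neurons other than the output have total sensitivity $O(\lambda\varepsilon)D_b$. Also, every black activation in a layer $i\ge1$ is at least $\sigma(a)$. Hence
$$D_b\le(1+O(\lambda\varepsilon))(\chi+M),\qquad D_w\ge\chi N\sigma(a)+\frac{M}{5\lambda}.$$
The sample's contribution to $f_w-N_-uf_a/2$ is
$$X=\gamma(1-p)\Bigl(D_w-\frac{N_-u}{2}(D_b+D_K)\Bigr)\ge\gamma(1-p)\Bigl(\chi\bigl[u(N-N_-)-o(\varepsilon)\bigr]+\frac{M}{6\lambda}\Bigr).$$
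We deduce that
$$X\ge\chi\,u(N-N_-)+(1-\chi)\frac{1-p}{6\lambda}-o(\varepsilon).\tag{9}$$
If $\gamma=1$, this holds because $p=O(\varepsilon)$ for a cold output and $M\ge1$ for a hot one. If $\gamma<1$, then (2) gives $D_b\ge4$ and hence $M\ge D_b/2$. So $X\ge1/(3\lambda)-O(\varepsilon)$, which also implies (9).

**Moving the goal.** Under $P_+$, let $\varphi$ be the probability that the output is hot. Let $\varphi'$ be the probability that it is hot and not saturated. We claim that
$$\varphi\le2\delta+d^{R+1}\varphi'.\tag{10}$$

A dead end has logit at most $m+1\le\lambda/2+C$, so it is never saturated. A saturated neuron makes all its neighbors hot in the next layer.

Fix $(G,I,S,\xi)$, which determines all activations. Suppose $(g,n)$ is hot, $n\le2n_0-R$, and a black path $g=x_0,\dots,x_k$ with $k\le R$ ends at a dead end. Take the first $j$ for which $(x_j,n+j)$ is not saturated. This neuron is hot, its vertex lies in $\mathcal C$, and its layer is a permitted depth.

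Each neuron arises in this way from at most $\sum_{j\le R}d^j\le d^{R+1}$ pairs $(g,n)$. By (A2), the pair $(g,n)$ is uniform on $\mathcal C\times\{n_0+1,\dots,2n_0\}$. The excluded pairs have overall probability at most $\delta+R/n_0\le2\delta$. This proves (10).

**Averaging.** An unsaturated output has $1-p\ge\varepsilon^{0.6}/2$. So (9) gives
$$E_+X\ge u(\Delta-d\varphi)+\varphi'\varepsilon^{2/3}-o(\varepsilon).$$
By Lemma 7, unsolvable samples contribute at least $-o(\varepsilon^2)$ to $f_w-N_-uf_a/2$. By (2) and Lemma 7,
$$f_a\ge2\varepsilon(1-\varphi)-2\rho_-u-o(\varepsilon).$$
Insert these bounds into (5), and use $u\le50d\varepsilon/c_0$ and $v\ge c_0\varepsilon^2$:
$$\operatorname{drift}\Phi\ \ge\ v(1-\varphi)-d\varphi\varepsilon u+\varphi'\varepsilon^{5/3}-o(\varepsilon^2)\ \ge\ v\Bigl(1-\frac{51d^2}{c_0^2}\varphi\Bigr)+\varphi'\varepsilon^{5/3}-o(\varepsilon^2).$$
Now apply (10). The resulting term $-O(\varepsilon^2)\varphi'$ is absorbed by $\varphi'\varepsilon^{5/3}$. Since $102d^2\delta/c_0^2<s/4$, the lemma follows. ∎

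### 6.4 The biases

Define the convex function $Z=a+\lambda+\frac12\max(w-\lambda,0)$. For $w\ge\lambda$ we have
$$m=Z+\tfrac12(w-\lambda).\tag{11}$$

**Lemma 10.** *Let $\theta\in\mathcal R$. Assume (A1), and also (A2) and (A3) if $w>\lambda/(4d)$.*

*(i) Each step increases $b-K$ by at most $\eta\varepsilon^{19}$.*

*(ii) If $u\ge16d\varepsilon/c_0$, then $f_a\le0$.*

*(iii) There is a constant $C_2$ such that $Z\le-C_2$ implies $\operatorname{drift}Z\ge0$. If also $w\le\lambda/(4d)$, then $\operatorname{drift}Z\ge\varepsilon$.*

*Proof.* (i) The increment is $\eta\gamma(y-p)(D_b-D_K)$, and $D_b-D_K$ is the total sensitivity of the white neurons. By (1), those other than the output contribute at most $d|w|\varepsilon^{20}\sum|\mu|$ in absolute value.

If $w\le\lambda/(4d)$, then $\sum|\mu|\le2$, and a white output has $|y-p|\le\varepsilon^{20}$. For larger $w$, unsolvable samples give a nonpositive increment. Solvable ones have a black output and $\gamma(1-p)\sum\mu\le8d$. The bound follows in each case.

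(ii) By clipping, solvable samples contribute at most $16d\varepsilon$ to $f_a$. Now use (6) or Lemma 7.

(iii) For $w\le\lambda/(4d)$, use (6). Otherwise, (A2) and (A3) imply that under $P_+$ the goal is itself a dead end with probability at least $d^{-R-1}/2$. Its logit is then at most $m+1$. By (2), solvable samples contribute at least $c\varepsilon\min(1,e^{-m})$ to $f_a$. Their contribution to $f_w$ is nonnegative.

The inequality $Z\le-C_2$ implies
$$u\le e^{-C_2}\varepsilon\min(1,e^{-m}),\qquad m\le4\lambda.$$
By Lemma 7, unsolvable samples contribute at least $-4u-O(\varepsilon^{18})$ to both $f_a$ and $f_a+f_w/2$. For large $C_2$, both of these drifts are therefore nonnegative. Convexity of $Z$ gives the claim. ∎

### 6.5 Proofs of the theorems

Stop training when $\theta$ first leaves $\mathcal R$, or at the last step with $\eta t\le\tau$. For Theorem 4, also stop if $w$ exceeds $\lambda/(4d)$. All bounds below hold up to and including the stopping step. They will show that no exit occurs.

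**Noise.** Let $F$ be any of $a,w,Z,\Phi$. Its increments are $O(\eta)$ and have conditional second moment $O(\eta^2\varepsilon)$. The martingale part of $F$ therefore has variance $O(\eta\varepsilon\tau)=O(c_1)$.

Choose $c_1$ small. By Doob's inequality, with probability at least $1-\beta$, all four martingales stay in $[-1/4,1/4]$. We work on this event.

Considering the last step on the other side of a level $x$ gives two rules. They hold for $\nu\ge0$ on any interval of steps $[t_0,t]$.

- **(L)** If the drift is at least $\nu$ whenever $F\le x$, then $F_t\ge\min\{F_{t_0}+\nu\eta(t-t_0),\,x\}-1$.
- **(U)** If the drift is at most $\nu$ whenever $F\ge x$, then $F_t\le\max\{F_{t_0},x\}+\nu\eta(t-t_0)+1$.

**The biases.** Lemma 10(ii) and (U) give $u\le16e\,d\varepsilon/c_0<50d\varepsilon/c_0$.

Lemma 10(i) gives $b-K\le-B+2$. Since $2b=a+(b-K)$ and $a<0$, we get $b<-(5d+21)\lambda$. So neither bias constraint of $\mathcal R$ is violated.

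Lemma 10(iii) and (L) give $a\ge-2B$. As $B\le\varepsilon^{-1/2}$, it follows that $|\Phi-w|=o(1)$ throughout.

**Proof of Theorem 4.** Here $-C\varepsilon^2\le v\le0$. Lemma 6 gives
$$-2-C\varepsilon^2\tau\ \le\ w\ \le\ 2+C\varepsilon^{7/3}\tau.$$
Since $\tau\le\varepsilon^{-9/4}$, we have $-\varepsilon^{-1/3}<w<3$. No exit occurs, and the weights remain blind. ∎

**Proof of Theorem 3.** Lemmas 6 and 9 and rule (L) give
$$w\ge\min\{(1-s/4)v\eta t,\ 3\lambda/2\}-4.\tag{12}$$
In particular, there is no exit through the lower bound on $w$.

Until $w$ first exceeds $\lambda/(4d)$, Lemma 6 gives
$$w\le3+(1+o(1))v\eta t.$$
Since $vT_*=\lambda$, this proves (a). Under (A4), Lemma 8 extends the same bound until $w$ first exceeds $(1-s/2)\lambda$. Together with the activation bounds of Lemmas 6 and 8, this proves (b).

The time $2B/\varepsilon$ lies within the blind period of (a). By Lemma 10(iii) and (L), $Z\ge-C_2-1$ at that time. A second use of (L) gives $Z\ge-C_2-2$ from then on.

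If $w\ge4\lambda$, then (11) gives $m\ge3\lambda/2-C$, and Lemma 2 gives $f_w\le C\varepsilon^{5/2}$. By (U),
$$w\le4\lambda+1+C\varepsilon^{5/2}\tau<5\lambda.$$
So the weights never leave $\mathcal R$.

Finally, let $\eta t\ge(1+s)T_*$. Then (12) gives $w\ge(1+s/2)\lambda-4$. By (11), $m\ge s\lambda/4-C\ge s\lambda/10$. Lemma 2 shows that the weights are exact, which proves (c). ∎

## 7 Conclusions

In this network, the neglect strategy and BFS lie along the same training path. When solvable samples are rare, a positive correlation between the label and the number of open neighbors of the goal carries the weights from one to the other. That correlation also sets the transition time. Removing it keeps the network blind throughout the horizon we analyze.

Criticality has a specific role. It makes solvable mazes rare in the natural dataset while keeping their solutions long.

The results have the following limits.

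- They are asymptotic in $\varepsilon$. They do not describe balanced classes or the small mazes used in the experiments of Ringel & de Bem.
- They make no claim about training beyond the horizon $\tau$.
- They use the negative initial bias, clipping, bias noise and random depth of Sec. 3 and Sec. 5.
- They concern one channel and a tied nearest-neighbor kernel.

The last restriction is substantive. In a free $3\times3$ kernel, diagonal cells also correlate with the label, although diagonal moves are illegal. Whether training removes those weights remains open.

## Appendix: Percolation estimates

We prove Proposition 1. Here $d=4$, constants may depend on $\rho$, and $o(1)$ refers to $L\to\infty$. Let $Q_r$ be the box of radius $r$ around the goal.

We use Harris's inequality and three known facts about site percolation on $\mathbb Z^2$ (Kesten, 1982; 1987; Grimmett, 1999).

1. The mean cluster size is infinite for $\rho\ge\rho_c$.
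2. At $\rho_c$, the probability $\pi_1(r)$ of a black path from the origin to distance $r$ satisfies $cr^{-1/3}\le\pi_1(r)\le Cr^{-c}$.
3. At $\rho_c$, two points at distance of order $r$ are connected inside a box of side $Cr$ with probability at least $c\,\pi_1(r)^2$. This follows from Harris's inequality and the Russo–Seymour–Welsh estimates.

By translation invariance, the goal may be taken uniform on the torus. This gives (A2), and also $\pi L^2=E|\mathcal C|$. The first fact gives $\pi L^2\to\infty$. Hence, for fixed $r$, the event that $S$ meets $Q_r$ has probability $O(L^{-2})=o(\pi)$.

**The shortcut.** Condition on a position of $S$ that misses $Q_1$. With probability $\rho(1-\rho)^4$, the goal is black and its four neighbors are white. Thus $\rho_-\ge\rho(1-\rho)^4-o(1)$.

Given a black goal, the event $y=0$ is decreasing. Harris's inequality therefore gives $N_-\le4\rho+o(1)$.

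For a neighbor $x$ of the goal,
$$E[y(I(x)-\rho)]=(1-\rho)\,P(x\text{ is black and pivotal for }y).$$
Let $A_x$ be the event that the goal is black and that a black path joins $S$ to $x$ while avoiding the goal and its other three neighbors. The events $A_x$ cover $\{y=1\}$. Each is independent of the colors of those three neighbors. If $A_x$ occurs and all three are white, then $x$ is black and pivotal.

Summing over $x$ gives
$$E[y(N-4\rho)]\ge(1-\rho)^4P(y=1).$$
Averaging over $S$, we obtain $\Delta\ge(1-\rho)^4-o(1)$. We may take $c_0=\rho(1-\rho)^4/2$.

**Dead ends.** Suppose that $S$ misses $Q_{2k+1}$. Reveal the boxes $Q_0,Q_2,\dots,Q_{2k}$ in order.

Suppose the goal is connected inside $Q_{2j}$ to a boundary cell of that box, where $j<k$. Choose an outward neighbor $x$ of this cell. The cell $x$ and its other three neighbors lie in $Q_{2j+2}\setminus Q_{2j}$. So $x$ is a dead end with conditional probability at least $\rho(1-\rho)^3$.

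Hence the probability that the goal reaches the boundary of $Q_{2k}$, without any of these trials producing a dead end, is at most $(1-\rho(1-\rho)^3)^k$.

Solvability also requires a black path outside $Q_{2k}$ from $S$ to a cell of $Q_{2k+1}$. Given $S$, this event is independent of the colors in $Q_{2k}$. Its probability, averaged over $S$, is at most
$$\sum_{x\in Q_{2k+1}}P(x\in\mathcal C)=(4k+3)^2\pi.$$
With $R=(4k+1)^2$, it follows that
$$P_+(\text{no dead end within black distance }R)\le(4k+3)^2\bigl(1-\rho(1-\rho)^3\bigr)^k+o(1).$$
Choosing $k$ large and then $L$ large gives (A3).

**Distance to the start.** For $L\ge4$, no cell outside a $2\times2$ block has two neighbors in it. The goal is within distance $5$ of $S$ with probability $O(L^{-2})$. This probability tends to zero under both $P_+$ and $P_-$, which gives (A4) for fixed $\varepsilon$.

At $\rho_c$, the second and third facts give $cL^{-2/3}\le\pi\le CL^{-c}$. In particular $L^{-2}=o(\pi^{9/4})$, which gives (A4) for the natural dataset. ∎
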